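\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\hm}{\widehat{\mathbf{m}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}_n}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\hL}{\widehat{\boldsymbol{\Lambda}}}
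\newcommand{\PR}{\mathrm{PR}}
\newcommand{\CS}{\mathcal{S}_{\bY|\bX}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ang}{ang}

\title{Concentration of Inverse Conditional Mean Independence Matrices\\ via Outer Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the concentration theorem of Liu, Zhang and Li for the inverse conditional mean independence (ICMI) matrix in sufficient dimension reduction. The estimator is written as an average of outer products of sample covariance vectors, after which only the moments of sample means need to be bounded. The proof uses no U-statistics, Bernstein inequality or covering argument, and its one lemma is proved in a few lines. It treats the projection and kernel estimators together, and it strengthens the conclusion from the spectral norm to the Frobenius norm and from the dimension $p$ to the effective rank. The original bound at confidence level $1-\alpha$ follows whenever $p+\log(1/\alpha)=O(n)$. Outside this range the original statement omits a term. Our bound includes that term, and a Gaussian example shows that it is necessary.
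\end{abstract}

\noindent\textbf{Keywords:} Inverse regression, Concentration inequality, Projection, Kernel, Sufficient dimension reduction

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $\bX\in\mathbb{R}^p$ by a few linear combinations $\bG^T\bX$, chosen so that the response $\bY\in\mathbb{R}^q$ is independent of $\bX$ given $\bG^T\bX$. The smallest column space of such a $\bG$, when there is one, is the central subspace $\CS$. Inverse regression methods estimate it from the eigenvectors of $\bS^{-1}\bL$, where $\bS=\operatorname{cov}(\bX)$ and $\bL$ is a candidate matrix. Their accuracy for large $p$ therefore depends on how well $\bL$ can be estimated.

Well-known candidate matrices come from sliced inverse regression (SIR; \citealp{Li91}), the Fourier method \citep{ZZ06}, cumulative slicing (CUME; \citealp{ZZF10}) and the martingale difference divergence matrix (MDDM; \citealp{LS18}); see \citet{Li18} for an account of the field. \citet{LZL26}, hereafter LZL, recently introduced two inverse conditional mean independence (ICMI) matrices, which allow a multivariate response with no moment assumptions. Their main result, Theorem~2 of LZL, concerns the projection-based matrix $\bL_\PR$ and its estimator $\hL_\PR$ from $n$ observations. It states that, for sub-Gaussian $\bX$ and $\alpha\in(0,1)$,
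\begin{equation}\label{eq:LZL}
\pr\bigg(\|\hL_\PR-\bL_\PR\|\le C\|\bS\|\sqrt{\frac{p+\log(1/\alpha)}{n}}\bigg)\ge 1-\alpha,
\end{equation}
where $\|\cdot\|$ is the spectral norm.

The proof in LZL is the only earlier one known to us. It covers the unit sphere by a net and splits each quadratic form into three terms, each containing a U-statistic of order three. These are bounded through Hoeffding's average over permutations, sub-exponential estimates and the Chernoff method, and a union bound over the net finishes the argument. \citet{MSWZ23} likewise use U-statistics to bound the entries of the sample MDDM.

In this paper, we work with vectors instead. The estimator $\hL_\PR$ is exactly an average of outer products, and each factor is the sample covariance of $\bX$ with a bounded function of $\bY$. A moment bound for one such factor passes to the average by the triangle inequality. The result is Theorem~\ref{thm:main}, which holds for all $n$, $p$ and $\alpha$ and contains \eqref{eq:LZL} whenever $p+\log(1/\alpha)=O(n)$. LZL do not state this restriction, but Proposition~\ref{prop:sharp} shows that \eqref{eq:LZL} is false without it.

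The ingredients are classical. CUME and the Fourier method are defined by integrals of outer products, and \citet{Por14} studies the corresponding empirical processes in fixed dimension. LZL themselves derive their population measure from such an integral, using the angle identity of \citet{Esc06}. Our Lemma~\ref{lem} combines the even-moment comparison of \citet{Khi23} with the device of pairing a random vector with an independent Gaussian vector, as in \citet{HKZ12}; see also \citet{Pin94} for sums in Hilbert space. Our contribution is to apply the outer-product form to the estimator, ties and diagonal terms included, and to show that these elementary tools then suffice.

Section~\ref{sec:icmi} gives the outer-product form for a general weight. Section~\ref{sec:pr} applies it to the projection-based matrix and states the main theorem, and Section~\ref{sec:k} treats the kernel-based matrix. Section~\ref{sec:disc} comments on heavy-tailed predictors. The proofs are collected in the Appendix.

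\section{ICMI matrix}\label{sec:icmi}

This section describes the structure common to the two ICMI matrices. Let $(\bX_i,\bY_i)$, $i\ge1$, be independent and identically distributed (i.i.d.) copies of $(\bX,\bY)$. Put $\bZ=\bX-E\{\bX\}$ and $\bZ_i=\bX_i-E\{\bX\}$, and let $\overline{\bX}_n$ and $\overline{\bZ}_n$ be the means of the first $n$ observations. For a bounded weight $h$, define
\begin{align*}
\bL_h&=E\{\bZ_1\bZ_2^T\,h(\bY_1,\bY_2,\bY_3)\},\\
\hL_h&=\frac1{n^3}\sum_{i,j,k=1}^n(\bX_i-\overline{\bX}_n)(\bX_j-\overline{\bX}_n)^T\,h(\bY_i,\bY_j,\bY_k).
\end{align*}
We call $h$ a \emph{product weight with constant $L>0$} if
\begin{equation}\label{eq:product}
h(\by_1,\by_2,\by)=L\int a_{\theta,\by}(\by_1)\,b_{\theta,\by}(\by_2)\,d\nu(\theta)
\end{equation}
for a probability measure $\nu$ and jointly measurable functions $a,b$ with values in $[-1,1]$.

For a measurable $w:\mathbb{R}^q\to[-1,1]$, the covariance of $\bX$ with $w(\bY)$ and its sample version are
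\[
\mm(w)=E\{\bZ w(\bY)\},\qquad \hm(w)=\frac1n\sum_{i=1}^n(\bX_i-\overline{\bX}_n)w(\bY_i).
\]

\begin{prop}\label{prop:outer}
Assume \eqref{eq:product}, and let $\bF(\by)=\int\mm(a_{\theta,\by})\,\mm(b_{\theta,\by})^T d\nu(\theta)$. Then
\[
\bL_h=L\,E\{\bF(\bY)\},\qquad
\hL_h=\frac Ln\sum_{k=1}^n\int\hm(a_{\theta,\bY_k})\,\hm(b_{\theta,\bY_k})^T d\nu(\theta).
\]
\end{prop}

Proposition~\ref{prop:outer} also explains the link with SDR. Let $\bG$ be a basis of $\CS$. The usual linearity condition implies that $E\{\bZ|\bG^T\bX\}$ lies in $\bS\CS$. By conditional independence $\mm(w)=E[E\{\bZ|\bG^T\bX\}w(\bY)]$, so this vector lies there too. Hence so does every column of $\bL_h$. For the two weights below, this is the content of Theorems~1 and~5 of LZL.

\section{ICMI matrix via projection}\label{sec:pr}

\subsection{Methodology}

The matrices $\bL_\PR$ and $\hL_\PR$ are $\bL_h$ and $\hL_h$ for
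\[
h(\by_1,\by_2,\by)=-\ang(\by_1-\by,\by_2-\by),
\]
where $\ang(\bu_1,\bu_2)\in[0,\pi]$ is the angle between two vectors. The angle is taken to be zero if either vector vanishes, which is the convention implicit in LZL's proof.

If $\bbeta$ is uniform on the unit sphere of $\mathbb{R}^q$, then for all $\bu_1,\bu_2\in\mathbb{R}^q$,
\begin{equation}\label{eq:angle}
\ang(\bu_1,\bu_2)=2\pi\pr(\bbeta^T\bu_1<0<\bbeta^T\bu_2).
\end{equation}
Indeed, if the two vectors span a plane, the projection of $\bbeta$ onto that plane has a uniform direction, and the event confines it to a wedge of opening $\ang(\bu_1,\bu_2)$. Otherwise the probability is $1/2$ for nonzero vectors of opposite directions, and $0$ in the remaining cases. This is the identity used by \citet{Esc06} and \citet{ZXLZ17}, written with strict inequalities so that it remains exact under ties.

By \eqref{eq:angle}, $h$ is a product weight, with $\theta=\bbeta$ and
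\[
L=2\pi,\qquad a_{\bbeta,\by}(\by_1)=-I(\bbeta^T\by_1<\bbeta^T\by),\qquad b_{\bbeta,\by}(\by_2)=I(\bbeta^T\by_2>\bbeta^T\by).
\]
Assigning other constant values to the angle at zero vectors would only change $L$. It would add multiples of $I(\by_1=\by)$, of $I(\by_2=\by)$ and of their product to $h$, and a sum of product weights is a product weight.

\subsection{Asymptotic properties}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, so that $\|\bA\|\le\|\bA\|_F$. For a real random variable $W$, let $\|W\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(E|W|^r)^{1/r}$. We exclude the trivial case $\bS=\mathbf{0}$ and set
\[
p_e=\frac{\tr(\bS)}{\|\bS\|}\in[1,p],\qquad \delta=\sqrt{\frac{p_e+\log(1/\alpha)}{n}}.
\]
The number $p_e$ is the effective rank of $\bS$. Our two conditions are those of LZL.

\begin{description}
\item[Condition 1.] For some constant $C_0$, we have $\|\bv^T\bZ\|_{\psi_2}^2\le C_0\,\bv^T\bS\bv$ for all $\bv\in\mathbb{R}^p$.
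\item[Condition 2.] The eigenvalues of $\bS$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.
\end{description}

Throughout, $\kappa=\sqrt{2eC_0}$. Nothing is assumed about the distribution of $\bY$ or its dimension.

\begin{thm}\label{thm:main}
Let $h$ be a product weight with constant $L$. Under Condition 1, for all $n,p\ge1$ and $\alpha\in(0,1)$,
\[
\pr\Big(\|\hL_h-\bL_h\|_F\le 500\,\kappa^2L\,\|\bS\|\,(\delta+\delta^2)\Big)\ge1-\alpha.
\]
In particular, this holds for $\hL_\PR-\bL_\PR$ with $L=2\pi$.
\end{thm}

If $p+\log(1/\alpha)\le Mn$, then $\delta^2\le\sqrt M\delta$, and Theorem~\ref{thm:main} gives \eqref{eq:LZL} with $C=1000\pi\kappa^2(1+\sqrt M)$. For bounded $\|\bS\|$ and $p=O(n)$, the rate $O_p(\sqrt{p/n})$ of LZL thus holds even in the Frobenius norm. For comparison, the spectral-norm rate of \citet{WYZ21} for CUME with a scalar response, as quoted by LZL, is $O_p(\sqrt{\max(p,\log n)/n})$.

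The next result shows that the term $\delta^2$ is needed when $\delta$ is unbounded. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
Let $\bX\sim N(\mathbf{0},\mathbf{I}_p)$ be independent of a continuous scalar response $Y$. Along any sequence of triples $(n,p,\alpha)$ with $n\ge3$, $\alpha\le1/4$ and $\delta\to\infty$, we eventually have
\[
\pr\big(\|\hL_\PR-\bL_\PR\|\ge\delta^2/40\big)>\alpha.
\]
\end{prop}

In this example $p_e=p$ and Condition 1 holds with an absolute constant, so no constant $C$ makes \eqref{eq:LZL} true for all $(n,p,\alpha)$. The omission occurs in the last step of LZL's proof. Their tail bound has the exponent $-Cnt^2/(\|\bS\|^2+t\|\bS\|)+p\log9$, and the term $t\|\bS\|$ is dropped in solving for $t$. Keeping it leads to the spectral-norm version of Theorem~\ref{thm:main}, with $p$ in place of $p_e$. Their conclusions for $p=o(n)$ are unaffected, and we recover their Theorem~3 in that setting. Let $\hS=n^{-1}\sum_{i=1}^n(\bX_i-\overline{\bX}_n)(\bX_i-\overline{\bX}_n)^T$.

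\begin{thm}\label{thm:inverse}
Let $h$ be a product weight with a fixed constant $L$. Under Conditions 1--2, if $p=o(n)$, then
\[
\|\hS^{-1}\hL_h-\bS^{-1}\bL_h\|=O_p\big(\sqrt{p/n}\big).
\]
\end{thm}

\section{ICMI matrix via kernel}\label{sec:k}

Let $K(\mathbf{z})=\int e^{-i\mathbf{z}^T\bu}\,d\mu(\bu)$, where $\mu$ is a finite nonnegative measure on $\mathbb{R}^q$ with total mass $K(\mathbf{0})>0$. The kernel-based matrices $\bL_{\mathrm K}$ and $\hL_{\mathrm K}$ of LZL are $\bL_h$ and $\hL_h$ for $h(\by_1,\by_2,\by)=K(\by_1-\by_2)$.

As in the random features of \citet{RR07}, draw $\bu$ from $\mu/K(\mathbf{0})$ and an independent phase $\phi$ uniformly from $[0,2\pi]$. The product-to-sum formulas give
\begin{equation}\label{eq:features}
\begin{aligned}
\operatorname{Re}K(\by_1-\by_2)&=2K(\mathbf{0})\,E\{\cos(\bu^T\by_1+\phi)\cos(\bu^T\by_2+\phi)\},\\
\operatorname{Im}K(\by_1-\by_2)&=2K(\mathbf{0})\,E\{-\sin(\bu^T\by_1+\phi)\cos(\bu^T\by_2+\phi)\}.
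\end{aligned}
\end{equation}
Both parts are therefore product weights with constant $2K(\mathbf{0})$.

\begin{thm}\label{thm:kernel}
Under Condition 1, for all $n,p\ge1$ and $\alpha\in(0,1)$,
\[
\pr\Big(\|\hL_{\mathrm K}-\bL_{\mathrm K}\|_F\le2000\,\kappa^2K(\mathbf{0})\,\|\bS\|\,(\delta+\delta^2)\Big)\ge1-2\alpha.
\]
If also Condition 2 holds, $K(\mathbf{0})$ is fixed and $p=o(n)$, then $\|\hS^{-1}\hL_{\mathrm K}-\bS^{-1}\bL_{\mathrm K}\|=O_p(\sqrt{p/n})$.
\end{thm}

Theorem~\ref{thm:kernel} gives Theorem~6 of LZL in the same ranges as above. The kernel enters only through $K(\mathbf{0})$, so the constant is the same for every deterministic bandwidth.

\section{Discussion}\label{sec:disc}

We have reduced the concentration of both ICMI estimators to moment bounds for sample means. The reduction also shows that sub-Gaussianity is needed only for the logarithmic dependence on $\alpha$ in Theorem~\ref{thm:main}. Suppose merely that $E|\bX|^2<\infty$, scale to $L=\|\bS\|=1$, and put $\eta=\sqrt{p_e/n}$. The three terms in \eqref{eq:three} have $L^2$ norms at most $\eta$, $2\eta$ and $\eta$, and the last term in \eqref{eq:split} has $L^2$ norm at most $\eta$. Taking expectations in \eqref{eq:R} and undoing the scaling gives
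\[
E\|\hL_h-\bL_h\|_F\le L\|\bS\|(9\eta+16\eta^2).
\]
The candidate matrices thus keep their rate for heavy-tailed predictors, a case that LZL leave for future work. This remark does not cover the estimation of $\bS^{-1}$.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

For a random element $\bV$ of a Euclidean space, let
\[
\|\bV\|_{L^r}=(E|\bV|^r)^{1/r},\qquad
\|\bV\|_G=\sup_{r=2,4,\ldots}\frac{\|\bV\|_{L^r}}{\|g\|_{L^r}},\qquad g\sim N(0,1).
\]
Both are norms. For matrices, $|\cdot|$ means the Frobenius norm, so that $|\bu\bv^T|=|\bu||\bv|$. For even $r$, the moment $Eg^r=1\cdot3\cdots(r-1)$ lies between $(r/2)!$ and $r^{r/2}$, and hence $\sqrt{r/(2e)}\le\|g\|_{L^r}\le\sqrt r$. Condition 1 therefore gives
\begin{equation}\label{eq:subg}
\|\bv^T\bZ\|_G\le\kappa\,|\bS^{1/2}\bv|\qquad\text{for all }\bv\in\mathbb{R}^p.
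\end{equation}
Taking $r=2$ shows that $\kappa\ge1$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:outer}}]
Insert \eqref{eq:product} into the definitions and move the integral outside. For fixed $\theta$ and $k$, the double sum over $i$ and $j$ factors. For fixed $\theta$ and given $\bY_3$, the expectation factors by independence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We use the two moment bounds of Lemma~\ref{lem}, which follows this proof. By scaling, assume that $L=\|\bS\|=1$. Fix an even $r\ge2$ and put $\varepsilon=\kappa\sqrt{(p_e+2r)/n}$.

\medskip\noindent\emph{\textbf{Step 1: Splitting the error.}}
For $|w|\le1$, the Cauchy--Schwarz inequality gives $|\bv^T\mm(w)|\le|\bS^{1/2}\bv|$. Hence $|\mm(w)|\le1$ and $|\bF(\by)|\le1$. Let $\bD(w)=\hm(w)-\mm(w)$ and $\bR(a,b)=\hm(a)\hm(b)^T-\mm(a)\mm(b)^T$, so that
\begin{equation}\label{eq:R}
|\bR(a,b)|\le|\bD(a)|+|\bD(b)|+|\bD(a)|\,|\bD(b)|.
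\end{equation}
By Proposition~\ref{prop:outer},
\begin{equation}\label{eq:split}
\hL_h-\bL_h=\frac1n\sum_{k=1}^n\int\bR(a_{\theta,\bY_k},b_{\theta,\bY_k})\,d\nu(\theta)
+\frac1n\sum_{k=1}^n\big[\bF(\bY_k)-E\{\bF(\bY)\}\big].
\end{equation}
Here $\mm(a_{\theta,\bY_k})$ is the function $\by\mapsto\mm(a_{\theta,\by})$ evaluated at $\bY_k$, and likewise for $b$.

\medskip\noindent\emph{\textbf{Step 2: The bound on one covariance vector.}}
Fix $\theta$ and $k$, and let $w$ be $a_{\theta,\bY_k}$ or $b_{\theta,\bY_k}$. With $\overline w=n^{-1}\sum_{i}w(\bY_i)\in[-1,1]$, we have
\begin{equation}\label{eq:three}
\bD(w)=\frac1n\sum_{i\ne k}\{\bZ_iw(\bY_i)-\mm(w)\}+\frac1n\{\bZ_kw(\bY_k)-\mm(w)\}-\overline w\,\overline{\bZ}_n.
\end{equation}
Given $\bY_k$, the terms of the first sum are i.i.d.\ and centered. Take the inner product with $\bv$, and note that $|\bv^T\bZ_iw(\bY_i)|\le|\bv^T\bZ_i|$. Apply Lemma~\ref{lem}(i) to the first sum conditionally on $\bY_k$, the triangle inequality to the middle term, and Lemma~\ref{lem}(i) to $\bv^T\overline{\bZ}_n$. By \eqref{eq:subg},
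\[
\|\bv^T\bD(w)\|_G\le\Big(\frac2{\sqrt n}+\frac2n+\frac2{\sqrt n}\Big)\kappa\,|\bS^{1/2}\bv|\le\frac{6\kappa}{\sqrt n}\,|\bS^{1/2}\bv|.
\]
Lemma~\ref{lem}(ii) now gives $\|\bD(w)\|_{L^{2r}}\le6\varepsilon$.

\medskip\noindent\emph{\textbf{Step 3: Averaging.}}
By \eqref{eq:R}, Step 2 and the Cauchy--Schwarz inequality, each integrand in \eqref{eq:split} has $L^r$ norm at most $12\varepsilon+36\varepsilon^2$. By Minkowski's inequality, so does their average over $k$ and $\theta$. Since $|\bF|\le1$, Lemma~\ref{lem}(i) bounds the $L^r$ norm of the last term in \eqref{eq:split} by $2\sqrt{r/n}\le2\varepsilon$. Thus
\[
\|\hL_h-\bL_h\|_{L^r}\le14\varepsilon+36\varepsilon^2.
\]
Take for $r$ the smallest even integer with $r\ge\log(1/\alpha)$. Then $r\le\log(1/\alpha)+2$ and $p_e\ge1$ give $\varepsilon\le\sqrt5\,\kappa\delta$. By Markov's inequality, outside an event of probability at most $e^{-r}\le\alpha$,
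\[
\|\hL_h-\bL_h\|_F\le e(14\varepsilon+36\varepsilon^2)\le500\,\kappa^2(\delta+\delta^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem}
\begin{description}
\item[(i)] If $\bV_1,\ldots,\bV_N$ are i.i.d.\ copies of an integrable random element $\bV$ of a Euclidean space, then $\|\sum_{i=1}^N(\bV_i-E\bV)\|_G\le2\sqrt N\,\|\bV\|_G$.
\item[(ii)] If a random vector $\bD\in\mathbb{R}^p$ satisfies $\|\bv^T\bD\|_G\le c\,|\bS^{1/2}\bv|$ for all $\bv$, then $\|\bD\|_{L^r}\le c\sqrt{\tr(\bS)+r\|\bS\|}$ for all even $r\ge2$.
\end{description}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Let $r$ be even. Let $g_i$ be standard normal variables, $\xi_i$ uniform signs and $\bV_i'$ copies of $\bV$, all independent of each other and of the given variables.

(i) Put $c=\|\bV\|_G$, which we may assume finite. By Jensen's inequality and symmetry,
\[
\Big\|\sum_i(\bV_i-E\bV)\Big\|_{L^r}\le\Big\|\sum_i\xi_i(\bV_i-\bV_i')\Big\|_{L^r}\le2\Big\|\sum_i\xi_i\bV_i\Big\|_{L^r}.
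\]
Expanding the $r$th power,
\begin{align*}
E\Big|\sum_i\xi_i\bV_i\Big|^r
&=\sum_{i_1,\ldots,i_r}E\{\xi_{i_1}\cdots\xi_{i_r}\}\,E\{\langle\bV_{i_1},\bV_{i_2}\rangle\cdots\langle\bV_{i_{r-1}},\bV_{i_r}\rangle\}\\
&\le\sum_{i_1,\ldots,i_r}c^rE\{g_{i_1}\cdots g_{i_r}\}=c^rN^{r/2}Eg^r.
\end{align*}
The inequality holds term by term. Suppose that the index $i$ occurs $r_i$ times. If some $r_i$ is odd, both terms vanish. Otherwise the left term is at most $\prod_iE|\bV_i|^{r_i}\le c^r\prod_iEg_i^{r_i}$, which is the right term.

(ii) Let $\bg=(g_1,\ldots,g_p)^T$ and $Q=\bg^T\bS\bg$. Conditioning on $\bD$ for the equality and on $\bg$ for the inequality,
\[
Eg^r\cdot E|\bD|^r=E(\bg^T\bD)^r\le c^r\,Eg^r\cdot EQ^{r/2}.
\]
Now $EQ=\tr(\bS)$. For integers $2\le s\le r/2$, Gaussian integration by parts, $E\{\bg^Tf(\bg)\}=E\{\operatorname{div}f(\bg)\}$ with $f(\bg)=Q^{s-1}\bS\bg$, gives
\[
EQ^s=\tr(\bS)\,EQ^{s-1}+2(s-1)E\{Q^{s-2}\bg^T\bS^2\bg\}\le(\tr(\bS)+r\|\bS\|)\,EQ^{s-1}.
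\]
Hence $EQ^{r/2}\le(\tr(\bS)+r\|\bS\|)^{r/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
By independence, $\bL_\PR=\mathbf{0}$, and the $\bX_i$ remain i.i.d.\ $N(\mathbf{0},\mathbf{I}_p)$ after relabeling so that $Y_1<\cdots<Y_n$. Let $\mathbb{X}$ be the matrix with rows $\bX_i^T$. Let $\bu_k,\bv_k\in\mathbb{R}^n$ be the indicator vectors of $\{i:i<k\}$ and $\{i:i>k\}$, centered to have sum zero. Then
\[
\hL_\PR=\mathbb{X}^T\bA\mathbb{X},\qquad \bA=-\frac{\pi}{n^3}\sum_{k=1}^n(\bu_k\bv_k^T+\bv_k\bu_k^T).
\]
Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $\bA$. Since $|\bu_k|^2,|\bv_k|^2\le n/4$, the triangle inequality for the nuclear norm gives $\sum_j|\lambda_j|\le\pi/(2n)$.

Put $\ell=\lfloor n/3\rfloor\ge n/5$. Let $\bx\in\mathbb{R}^n$ have its first $\ell$ entries equal to $1$, its last $\ell$ entries equal to $-1$, and the others zero. Then $\bu_k^T\bx\ge0\ge\bv_k^T\bx$ for every $k$, and these numbers are $\ell$ and $-\ell$ when $\ell<k\le n-\ell$. Therefore
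\[
\lambda_1\ge\frac{\bx^T\bA\bx}{2\ell}\ge\frac{\pi\ell(n-2\ell)}{n^3}\ge\frac{\pi}{15n}.
\]

Diagonalizing $\bA$ gives $\hL_\PR=\sum_j\lambda_j\bg_j\bg_j^T$ with $\bg_j$ i.i.d.\ $N(\mathbf{0},\mathbf{I}_p)$. For $\mathbf{e}=\bg_1/|\bg_1|$,
\[
\mathbf{e}^T\hL_\PR\,\mathbf{e}=\lambda_1|\bg_1|^2+W,\qquad W=\sum_{j\ge2}\lambda_j(\mathbf{e}^T\bg_j)^2.
\]
Given $\bg_1$, the mean of $|W|$ is at most $\pi/(2n)$, so $|W|\le\pi/n$ with probability at least $1/2$. Consequently, for every $t>0$,
\begin{equation}\label{eq:lower}
\pr\Big(\|\hL_\PR\|\ge\frac{\pi(t-15)}{15n}\Big)\ge\frac12\pr(\chi_p^2\ge t).
\end{equation}

Take $t=\max\{p,\log(1/\alpha)\}/2\ge n\delta^2/4$, which tends to infinity. For $t\ge30$, the threshold in \eqref{eq:lower} is at least $\pi t/(30n)\ge\delta^2/40$. It remains to see that $\pr(\chi_p^2\ge t)>2\alpha$ for large $t$. If $t=p/2$, Chebyshev's inequality gives $\pr(\chi_p^2\ge t)\ge1-8/p>1/2\ge2\alpha$. Otherwise $\alpha=e^{-2t}$, and $\pr(\chi_p^2\ge t)\ge\pr(g^2\ge t)\ge e^{-t}>2\alpha$ for large $t$.
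\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:inverse}}]
Like LZL, we use Theorem~4.7.1 of \citet{Ver18}. It states that, under Condition 1,
\[
E\Big\|\frac1n\sum_{i=1}^n\bZ_i\bZ_i^T-\bS\Big\|\le C\Big(\sqrt{\frac pn}+\frac pn\Big)\|\bS\|,
\]
with $C$ depending only on $C_0$. Since $E|\overline{\bZ}_n|^2=\tr(\bS)/n$, Condition 2 and $p=o(n)$ give $\|\hS-\bS\|=O_p(\sqrt{p/n})$. Thus, with probability tending to one, $\hS$ is invertible and $\|\hS^{-1}\|\le2/C_1$. By Proposition~\ref{prop:outer}, $\|\bL_h\|\le L\|\bS\|$. The claim follows from Theorem~\ref{thm:main} and the identity
\[
\hS^{-1}\hL_h-\bS^{-1}\bL_h=\hS^{-1}\big\{(\hL_h-\bL_h)-(\hS-\bS)\bS^{-1}\bL_h\big\}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kernel}}]
Both $\bL_h$ and $\hL_h$ are linear in $h$. Apply Theorems~\ref{thm:main} and~\ref{thm:inverse} to the two weights in \eqref{eq:features} and add the bounds.
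\end{proof}

\end{document}
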